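# Asymptotic description of stochastic neural networks with dependent non-Gaussian weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time network of $N$ rate neurons with a smooth activation function and Gaussian inputs, over a fixed time horizon. The synaptic weights need not be Gaussian, independent, stationary, or invariant under any group. We assume that the weight matrix has norm of order one, and that the normalized traces of its products with deterministic matrices concentrate faster than exponentially in $N$. We prove (Theorem 4.1) that, for typical weights, the quenched law of the network agrees asymptotically with that of an explicit mean-field process, simultaneously on any prescribed family of $e^{O(N)}$ macroscopic Lipschitz observables.

In this process the synaptic input is the sum of a frozen mean, a Gaussian field and a linear memory term. The memory kernel is given by the matrix-valued $R$-transform of the ensemble. The realization of the weights enters through one matrix-vector product per time step. It drops out if the activation is odd and the inputs are centered, or if the network is shift invariant with fixed row sums. Exponential concentration of the traces would not suffice. As an application we obtain explicit equations for Hebbian networks storing extensively many spatially correlated patterns, under a convex concentration assumption on the patterns.

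**Résumé.** Nous décrivons, sur un horizon de temps fixé, la loi asymptotique d'un réseau de neurones à activation régulière et à entrées gaussiennes. Les poids peuvent être dépendants et non gaussiens. On suppose que leur matrice est de norme d'ordre un et que ses traces mixtes se concentrent de façon surexponentielle.

## Version française abrégée

Faugeras et Maclaurin ont traité les poids formant un champ gaussien stationnaire. Nous remplaçons cette structure par les hypothèses de la définition 1.1. Le réseau (1) est alors décrit par les équations (3) et (4), dont le noyau de mémoire est une transformée $R$ à valeurs matricielles : c'est le théorème 4.1. La preuve utilise le fait qu'une trajectoire, lue avec une précision finie, ne contient qu'une information d'ordre $N$ sur les poids, trop peu pour modifier leurs traces. Le théorème 4.4 explicite les équations pour des poids hebbiens.

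## 1 Introduction

### 1.1 Neural networks

This paper concerns large networks of rate neurons whose synaptic weights are dependent random variables of a general kind.

The mean-field theory of Sompolinsky, Crisanti and Sommers [25] replaces the synaptic input of each neuron by a self-consistent Gaussian process. For independent weights, such limits were justified by Ben Arous and Guionnet [2] and by Moynot and Samuelides [19]; see also [5]. Faugeras and Maclaurin [8, 9], later with Tanré [10], objected that real weights are correlated. They treated stationary Gaussian fields with summable covariance and found a limit in which the neurons remain correlated. Their method rests on an exact Gaussian integration over the weights.

Much of the subsequent progress has come from the analysis of message passing algorithms [1]. It covers:

- variance profiles with correlated reciprocal pairs [13];
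- non-separable nonlinearities, and hence certain correlations between rows and columns [15, 22];
- orthogonally invariant matrices, for which scalar free cumulants appear [7, 21];
- delocalized matrices that are invariant under sign changes or signed permutations [6, 27];
- further random and deterministic matrices, through their traffic distribution [12].

Each of these results uses Gaussianity, independence, a symmetry group, or a special form of the graph moments of the matrix. Weights produced by learning correlated data need have none of these properties.

We therefore return to the question of [8] without its Gaussian hypothesis. What property of the weights produces mean-field behaviour, and what are the equations when nothing else is known? We show that, for weights with norm of order one, superexponential concentration of traces is enough. The equations involve the free cumulants of all orders of the weight matrix, with values in the full matrix algebra. To our knowledge no earlier mean-field theorem assumes only concentration.

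The result gives no rate of convergence and no large deviation rate function. For a general activation it leaves one mean input vector per time step to be computed from the weights. Remark 4.3 shows that this cannot be avoided under our hypotheses. Descriptions of this quenched type are known in physics for independent weights [18].

Several tools are borrowed. The change of variables to a centered matrix and a divergence-free nonlinearity is a matrix-valued version of the one in [3, 6, 16]. The $R$-transform and freeness with amalgamation are due to Voiculescu [26]. The Gaussian comparison follows [4, 20], and the use of mutual information to control a data-dependent choice is in the spirit of [23]. The new step is to combine them. The Stein kernel of the cavity field is a polynomial in the weights whose coefficients carry only $O(N)$ information. The weights in it can therefore be resampled, and the resampled kernel can be computed.

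### 1.2 Mathematical framework

Fix an integer $T\ge1$, a real number $\gamma$, and $f\in C^2(\mathbb R)$ with $f'$ and $f''$ bounded. The function $f$ acts on vectors coordinatewise. The membrane potentials $U_t\in\mathbb R^N$ obey
$$U_0=\zeta_0,\qquad U_t=\gamma U_{t-1}+Jf(U_{t-1})+\zeta_t,\quad t=1,\dots,T. \tag{1}$$
The input $\zeta=(\zeta_0,\dots,\zeta_T)$ is a possibly degenerate Gaussian vector, independent of the random $N\times N$ matrix $J$, with $|\mathbb E\zeta|^2=O(N)$ and $\|\operatorname{Cov}\zeta\|=O(1)$. It accounts for the initial condition, the injected currents and the noise. We write $\zeta=\mathbb E\zeta+(\operatorname{Cov}\zeta)^{1/2}\xi$ with $\xi$ standard Gaussian.

We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|$ the operator norm, and by $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ the Hilbert–Schmidt norm and inner product. Unless stated otherwise, dimensions are fixed multiples of $N$. The symbol $\mathbb E_J$ is expectation given $J$. The matrix $\hat J$ is an independent copy of $J$, and $\hat{\mathbb E}$ integrates over $\hat J$ **with everything else frozen**.

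**Definition 1.1.** The ensemble $(J=J_N)_N$ is *strongly self-averaging* if the following hold.

**(A1)** $\sup_N\mathbb E\|J\|^k<\infty$ for every $k$.

**(A2)** There are a constant $M$ and events $\Omega_N\subset\{\|J\|\le M\}$ with $\mathbb P(\Omega_N)\to1$ such that, for every $k$ and $\varepsilon>0$,
$$\frac1N\log\sup_w\ \mathbb P\Big(\Omega_N\cap\big\{|\operatorname{Tr}w(J)-\mathbb E\operatorname{Tr}w(J)|>\varepsilon N\big\}\Big)\longrightarrow-\infty .$$
The supremum is over the words $w(J)=A_1J^{e_1}\cdots A_kJ^{e_k}$ with $J^{e_i}\in\{J,J^\top\}$ and $A_i$ deterministic, $\|A_i\|\le1$.

A *polynomial* $P(J)$ is a block matrix each of whose $N\times N$ blocks is a sum of products $A_0J^{e_1}A_1\cdots J^{e_k}A_k$, $k\ge0$. The shape of the expression does not depend on $N$, and the *coefficients* $A_i$ have norm $O(1)$. We abbreviate $\hat{\mathbb E}P(\hat J)$ to $\hat{\mathbb E}P$. By (A1), $\hat{\mathbb E}P$ has norm $O(1)$ and is an $O(1)$-Lipschitz function of the coefficients for $\|\cdot\|_2$. The same holds for $P(J)$ when $\|J\|\le M$.

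The next proposition, close to [17], shows that the class is large.

**Proposition 1.2.** Let $Y=(Y_1,\dots,Y_q)$ be $N\times N$ random matrices with $\mathbb E\|Y_i\|=O(1)$. Suppose that, for some $v_N\to0$, every convex function $F$ that is 1-Lipschitz for $\|\cdot\|_2$ satisfies
$$\mathbb P(|F(Y)-\mathbb EF(Y)|>a)\le2e^{-a^2/v_N^2},\qquad a>0.$$
Then every fixed polynomial $J$ in the $Y_i$, the $Y_i^\top$ and deterministic matrices of bounded norm is strongly self-averaging.

*Proof.* Since $\|Y_i\|$ is convex and 1-Lipschitz, (A1) holds. For the same reason, if $M_0$ is large, $Y$ lies in the convex set $\mathcal K=\{\max_i\|Y_i\|\le M_0\}$ with probability tending to one. Let $\Omega_N$ be this event.

On $\mathcal K$ the function $F(Y)=\operatorname{Tr}w(J)$ has gradient of norm $O(\sqrt N)$ and Hessian of norm $O(1)$. For $C$ large, $F+C\|Y\|_2^2$ and $C\|Y\|_2^2$ are thus convex and $O(\sqrt N)$-Lipschitz on $\mathcal K$. Extend both to the whole space with the same properties, and let $\tilde F$ be the difference of the extensions. Then
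$$\mathbb P(|\tilde F-\mathbb E\tilde F|>\varepsilon N/2)\le4e^{-c\varepsilon^2N/v_N^2}.$$
The functions $F$ and $\tilde F$ agree on $\Omega_N$ and are $O(N)$ in $L^2$, so their means differ by $o(N)$. All these bounds are uniform in $w$. ∎

Provided $\mathbb E\|Y_i\|=O(1)$, standard concentration inequalities [14, 24] give the hypothesis in each of the following cases:

- Gaussian entries whose covariance matrix has norm $o(1)$, which includes the ensemble of [8];
- independent entries bounded by $o(1)$;
- Haar matrices in $SO(N)$;
- densities $e^{-NV(Y)}$ with $V$ uniformly strongly convex;
- entries $\pm N^{-1/2}$ generated by uniformly contracting Markov chains.

## 2 The mean-field process

We use $T\times T$ block matrices indexed by time, and set $\mathbf J=\mathrm{Id}_T\otimes J$. For $R$ strictly lower triangular and $\Gamma$ lower triangular, define the lower triangular polynomial
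$$W(J)=\big(\mathrm{Id}-(\mathbf J-\Gamma)R\big)^{-1}(\mathbf J-\Gamma)=\sum_{k=0}^{T-1}\big((\mathbf J-\Gamma)R\big)^k(\mathbf J-\Gamma). \tag{2}$$

**Lemma 2.1.** For each $R$ there is a unique lower triangular $\Gamma=\mathcal R(R)$ such that $\hat{\mathbb E}W=0$. Its first $t$ block rows depend only on those of $R$. On sets where $\|R\|=O(1)$, the map $\mathcal R$ is $O(1)$ in norm and $O(1)$-Lipschitz for $\|\cdot\|_2$.

*Proof.* The block $W_{ts}$ equals $\delta_{ts}J-\Gamma_{ts}$ plus products that contain a factor $R$. These products involve only time indices in $[s,t]$, and only blocks $\Gamma_{t's'}$ with $t'-s'<t-s$. All the assertions follow by induction on $t-s$. ∎

With $\mathbf J^\circ=\mathbf J-\mathbb E\mathbf J$ and $R$ deterministic,
$$\mathcal R(R)=\mathbb E\mathbf J+\mathbb E[\mathbf J^\circ R\mathbf J^\circ]+\mathbb E[\mathbf J^\circ R\mathbf J^\circ R\mathbf J^\circ]+\cdots .$$
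This is the operator-valued $R$-transform of [26]. We shall use only its definition through Lemma 2.1.

**Definition 2.2.** Given $J$, the *mean-field process* $\bar U$ is defined by $\bar U_0=\zeta_0$, $X_t=f(\bar U_{t-1})$ and
$$\bar U_t=\gamma\bar U_{t-1}+Jm_t+\sum_{s\le t}\Gamma_{ts}(X_s-m_s)+Z_t+\zeta_t . \tag{3}$$
Here $Z=(Z_1,\dots,Z_T)$ is centered Gaussian with covariance $K$ and independent of $\xi$, and
$$\begin{gathered}m=\mathbb E_JX,\qquad R=\mathbb E_J\Big[\frac{\partial X}{\partial Z}\Big],\qquad\Gamma=\mathcal R(R),\\ Q=\operatorname{Cov}_J(X-RZ),\qquad K=\hat{\mathbb E}\big[W(\hat J)\,Q\,W(\hat J)^\top\big].\end{gathered} \tag{4}$$
The derivative is taken in (3) with $m$ and $\Gamma$ fixed.

**Lemma 2.3.** Equations (3) and (4) have a unique solution in law. The norms of $R,\Gamma,Q,K$ and the Lipschitz constant of $(\xi,Z)\mapsto\bar U$ are $O(1)$, uniformly in $J$. Moreover $|m|+\mathbb E_J|\bar U|\le C(1+\|J\|)^T\sqrt N$.

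*Proof.* Suppose the parameters are known at times less than $t$. Then (3) defines $X_1,\dots,X_t$ as $O(1)$-Lipschitz functions of $(\xi,Z_1,\dots,Z_{t-1})$. This determines, in turn, $m_t$, the $t$-th rows of $R$ and $\Gamma$, and the blocks of $Q$ and $K$ up to time $t$. Since $W$ is lower triangular, the new positive semidefinite matrix $K$ extends the previous one. The bounds propagate by Lemma 2.1, (A1) and the Gaussian Poincaré inequality. ∎

The realization of $J$ enters only through the $T$ vectors $Jm_t$. In two important cases it disappears.

**Proposition 2.4.** The law of $\bar U$ given $J$ does not depend on $J$ in either of the following cases.

(a) $f$ is odd and $\mathbb E\zeta=0$. Then $m=0$.

(b) The laws of $J$ and $\zeta$ are invariant under the cyclic shift of the neurons, and $J\mathbf 1=\bar J\mathbf 1$ for a constant $\bar J$. Then each $m_t$ is a multiple of $\mathbf 1$, and the blocks of $\Gamma$ and $K$ are circulant.

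*Proof.* Follow the induction of Lemma 2.3. In (a), $X_t$ is an odd function of $(\xi,Z)$. In (b), the map $(\zeta,Z)\mapsto X_t$ commutes with the shift, which preserves the laws of $(\zeta,Z)$ and $\hat J$. In both cases $Jm_t$ is deterministic. ∎

We now rewrite the network in terms of its cavity field.

**Convention.** From here to the end of Section 3, $J$ has its law conditioned on $\Omega_N$, so that $\|J\|\le M$. The matrix $\hat J$ keeps the original law. The two laws are at total variation distance $o(1)$.

**Definition 2.5.** A deterministic set of matrices, depending on $N$, is *thin* if its elements have norm $O(1)$ and, for every $\delta>0$, it has a $\delta\sqrt N$-net for $\|\cdot\|_2$ with $e^{O(N)}$ elements. A random matrix is *light* if it takes its values in a thin set.

A light matrix may depend on $J$ in any way. Nets are always chosen inside the set.

**Lemma 2.6.** Deterministic matrices and random diagonal matrices of norm $O(1)$ are light. Sums, products, transposes, blocks and block arrays of light matrices are light. So are $\mathcal R(R)$ and $\hat{\mathbb E}P$ when $R$ and the coefficients of $P$ are light. Conditional expectations of light matrices are light.

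*Proof.* Bounded diagonal matrices lie in a ball of radius $O(\sqrt N)$ in dimension $O(N)$. The operations listed next are bounded and Lipschitz. For the last claim, an average of elements of a thin set is within $C\sqrt{N/k}$ of the mean of some $k$ of them, as one sees by sampling. Means of $k$ net points therefore show that the closed convex hull of a thin set is thin. ∎

A *circuit* is a composition of a fixed number of maps of two kinds:

- $v\mapsto Av+b$, where $A$ and $b$ are functions of $J$, $A$ is light and $|b|=O(\sqrt N)$;
- $(v_1,v_2)\mapsto(v_1,f(v_2))$.

Circuits are $O(1)$-Lipschitz, and a tuple of circuits is a circuit. The Jacobian of a circuit at $v$ is a product of the matrices $A$ and of matrices $\operatorname{diag}(\mathbf 1,f'(u(v)))$, where the $u$ are circuits. In particular it is light at any random point.

**Definition 2.7.** A *scheme* of length $T$ consists of:

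- a standard Gaussian vector $\xi$ independent of $J$;
- a polynomial $W$, lower triangular in time, whose coefficients are light functions of $J$, with $\hat{\mathbb E}W=0$;
- a circuit $r=(r_1,\dots,r_T)$, where $r_t$ is a function of $(\xi,z_1,\dots,z_{t-1})$.

Its *solution* is defined recursively by $z=W(J)\,r(\xi,z)$. Its *Gaussian model* $Z$ is, given $J$, centered and independent of $\xi$, with covariance defined recursively by
$$K=S\big(\mathbb E_J[r(\xi,Z)r(\xi,Z)^\top]\big),\qquad S(B)=\hat{\mathbb E}\big[W(\hat J)BW(\hat J)^\top\big].$$
We require that
$$\mathbb E_Jr(\xi,Z)=0,\qquad\mathbb E_J\,\partial_zr(\xi,Z)=0. \tag{5}$$

Each $z_t$ may have dimension any fixed multiple of $N$. As in Lemma 2.3, $\|K\|=O(1)$. Also $z$ is $O(1)$-Lipschitz in $\xi$, and $\mathbb E_J|z|^2=O(N)$.

**Proposition 2.8.** There are a scheme and a circuit $\mathcal U$ such that $U=\mathcal U(\xi,z)$ and $\bar U=\mathcal U(\xi,Z)$.

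*Proof.* Let $\mathcal U(\xi,z)$ and $X(\xi,z)$ be the maps defined by (3) with $z$ in place of $Z$. If the rows of $\Gamma$ before time $t$ are light, then $X_t$ is a circuit. By Lemma 2.6 the $t$-th rows of $R$ and $\Gamma$ are then light. Hence $R$ and $\Gamma$ are light, and $\mathcal U$ and
$$r(\xi,z)=X(\xi,z)-m-Rz$$
are circuits. By (4), $r$ and the polynomial (2) form a scheme with Gaussian model $Z$.

For the network, put $x_t=f(U_{t-1})$ and $z=(\mathbf J-\Gamma)(x-m)$. Comparing (1) with (3) gives $U=\mathcal U(\xi,z)$ and $x=X(\xi,z)$. Thus $z=(\mathbf J-\Gamma)(r(\xi,z)+Rz)$, which is $z=W(J)r(\xi,z)$. ∎

## 3 The Gaussian approximation

We show that the solution of any scheme is close to its Gaussian model. We use the following covariance identity [20]. Let $g,\tilde g$ be independent standard Gaussian vectors and $g^\rho=\rho g+\sqrt{1-\rho^2}\,\tilde g$. For Lipschitz $C^1$ functions $\phi,\psi$,
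$$\operatorname{Cov}(\phi(g),\psi(g))=\int_0^1\mathbb E\langle\nabla\phi(g),\nabla\psi(g^\rho)\rangle\,d\rho. \tag{6}$$

### 3.1 Resampling the weights

**Lemma 3.1.** Let $P$ have deterministic coefficients, let $G$ be deterministic with $\|G\|_2\le1$, and let $\delta>0$. Then
$$\mathbb P\big(|\langle G,P(J)-\hat{\mathbb E}P\rangle|>\delta\sqrt N\big)\le e^{-N\omega_N},$$
where $\omega_N\to\infty$ uniformly in $G$ and in the coefficients of $P$.

*Proof.* Write $G=G_1+G_2$, where $G_1$ keeps the singular values that are at most $L/\sqrt N$. The sum of the other singular values is at most $\sqrt N/L$. Since $\|P(J)-\hat{\mathbb E}P\|=O(1)$, the contribution of $G_2$ is at most $\delta\sqrt N/2$ for a large constant $L$. The matrix $\sqrt NG_1/L$ has norm at most one. Its pairing with $P(J)$ is therefore a finite sum of bounded multiples of traces of words, to which (A2) applies. ∎

**Lemma 3.2.** Let $\mathcal M$ be a deterministic linear map between spaces of matrices equipped with $\|\cdot\|_2$. Suppose that its singular values are $O(1)$ and that the sum of their squares is $O(N)$. If $P$ has deterministic coefficients, then
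$$\hat{\mathbb E}\,\big\|\mathcal M\big(P(\hat J)-\hat{\mathbb E}P\big)\big\|_2^2=o(N),$$
uniformly in $\mathcal M$ and in the coefficients.

*Proof.* Let $\Pi$ project on the right singular vectors of $\mathcal M$ whose singular value exceeds $\delta$. Its rank is $O(N/\delta^2)$, and $\|\mathcal MB\|_2\le C\|\Pi B\|_2+\delta\|B\|_2$. The unit sphere of its range has a $1/2$-net with $e^{O(N/\delta^2)}$ points. By Lemma 3.1 and a union bound, $N^{-1/2}\|\Pi(P(J)-\hat{\mathbb E}P)\|_2\to0$ in probability. The same then holds for $\hat J$, and in $L^2$ by (A1). Let $\delta\to0$. ∎

**Lemma 3.3.** Let $P$ have light coefficients, let $\iota$ be a random index with $e^{O(N)}$ possible values, and let $v$ be a random vector with $\mathbb E|v|^2=O(N)$. These objects may depend on $J$ and on each other. Let $\eta$ be standard Gaussian and independent of all of them and of $J$. Put $Y=v+\varepsilon\eta$, with $\varepsilon>0$ fixed. If $G$ is a function of $(\iota,Y)$ with $\|G\|_2=O(1)$, then
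$$\mathbb E\,|\langle G,P(J)-\hat{\mathbb E}P\rangle|=o(\sqrt N).$$

*Proof.* Replace the coefficients by their nearest points in $\delta\sqrt N$-nets. This changes the pairing by $O(\delta\sqrt N)$. After enlarging $\iota$, the new coefficients are functions of $\iota$. If $n=O(N)$ is the dimension of $Y$, the Gaussian channel bound on mutual information gives
$$I(J;(\iota,Y))\le H(\iota)+\frac n2\log\Big(1+\frac{\mathbb E|v|^2}{n\varepsilon^2}\Big)=O(N).$$
Let $E$ be the event that the modulus of the new pairing exceeds $\delta\sqrt N$. If $J$ were independent of $(\iota,Y)$, Lemma 3.1 would bound its probability by $e^{-N\omega_N}$. The entropy inequality therefore yields
$$\mathbb P(E)\le\frac{I(J;(\iota,Y))+\log2}{N\omega_N}\longrightarrow0.$$
The pairing is always $O(\sqrt N)$, and $\delta$ is arbitrary. ∎

### 3.2 Freeness from the nonlinearity

Call a $C^1$ matrix field $D(g)$, with $g$ in dimension $O(N)$, *regular* if the four quantities
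$$\|D\|,\quad\Big\|\sum_a\partial_aD\,\partial_aD^\top\Big\|^{1/2},\quad\Big\|\sum_a\partial_aD^\top\partial_aD\Big\|^{1/2},\quad\sup_{|e|=1}\Big\|\sum_ae_a\partial_aD\Big\|_2$$
are $O(1)$ uniformly in $g$. The field $\operatorname{diag}f'(g)$ is regular. By the product and chain rules, regularity is preserved by sums, products, transposition, and composition with $O(1)$-Lipschitz $C^1$ maps. For fixed $J$, the Jacobian of a circuit is thus regular. The four quantities are seminorms, so by (A1) the field $\hat{\mathbb E}P$ is regular if the coefficients of $P$ are.

Let $g$ be standard Gaussian. A *reduced word* is a product
$$w=P_0(\hat J)D_1(g)P_1(\hat J)\cdots D_k(g)P_k(\hat J),\qquad k\ge0,$$
in which the $P_i$ have deterministic coefficients, the $D_i$ are regular, $\hat{\mathbb E}P_i=0$ and $\mathbb E_gD_i=0$.

**Proposition 3.4.** Every reduced word satisfies $\mathbb E_g\|\hat{\mathbb E}w\|_2^2=o(N)$, uniformly over words of given shape and bounds.

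*Proof.* We argue by induction on $k$. For $k=0$ we have $\hat{\mathbb E}w=0$. For $k\ge1$, the field $D_{k+1}=(\hat{\mathbb E}w)^\top$ is regular, and
$$\mathbb E_g\|\hat{\mathbb E}w\|_2^2=\hat{\mathbb E}\,\mathbb E_g\operatorname{Tr}\big(D_1\cdot P_1D_2\cdots P_kD_{k+1}P_0\big).$$
Since $D_1$ is centered, (6) turns the right side into
$$\sum_{j=2}^{k+1}\int_0^1\mathbb E_{g,\tilde g}\,\hat{\mathbb E}\operatorname{Tr}\big(\mathcal M_j(w_j)\,w_j'\big)\,d\rho,\qquad\mathcal M_j(B)=\sum_aA_aBA'_a .$$
Here $A_a=\partial_aD_1(g^\rho)$ and $A_a'=\partial_aD_j(g)$. The word $w_j=P_1D_2\cdots P_{j-1}$ is reduced and has $j-2<k$ fields. The word $w_j'$ is the product of the factors that follow $D_j$.

Freeze $g$ and $\tilde g$. The Cauchy–Schwarz inequality, applied to $\langle B',\mathcal M_jB\rangle=\sum_a\langle A_a^\top B',BA_a'\rangle$, bounds the norm of $\mathcal M_j$ by
$$\Big\|\sum_aA_aA_a^\top\Big\|^{1/2}\Big\|\sum_aA_a'A_a'^\top\Big\|^{1/2}=O(1).$$
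The sum of its squared singular values is $\sum_{a,b}\langle A_a,A_b\rangle\langle A_a',A_b'\rangle$. This is $O(N)$, because both Gram matrices have norm $O(1)$ and size $O(N)$. Lemma 3.2 therefore applies to $\mathcal M_j$. As $\hat{\mathbb E}\|w_j'\|_2^2=O(N)$, we obtain, uniformly in $g,\tilde g,\rho$,
$$\big|\hat{\mathbb E}\operatorname{Tr}(\mathcal M_j(w_j)w_j')\big|\le C\sqrt N\,\|\hat{\mathbb E}w_j\|_2+o(N).$$
By the induction hypothesis the right side has expectation $o(N)$. ∎

### 3.3 Two replicas

Fix a scheme and $\rho\in[0,1]$. The *doubled scheme* has noise $(\xi,\tilde\xi)$, unknowns $(z_t,z_t')$, polynomial blocks $\operatorname{diag}(W_{ts},W_{ts})$, and circuit $(r_t(\xi,z),r_t(\xi^\rho,z'))$. Let $(Z,Z')$ be its Gaussian model. By induction on time, each of $\bar V=(\xi,Z)$ and $\bar V'=(\xi^\rho,Z')$ has the same conditional law as in the original scheme. Hence (5) holds, and the doubled scheme is indeed a scheme.

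At a point $v=(\xi,z)$ put $D=\partial_zr(v)$ and $F=\partial_\xi r(v)$. Primes denote the same matrices at a second point $v'$. Define the polynomials
$$\mathcal A=\sum_{k=0}^{T-1}(WD)^kWF,\qquad P_{v,v'}=\begin{pmatrix}\mathrm{Id}\\ \mathcal A\end{pmatrix}\begin{pmatrix}\mathrm{Id}\\ \mathcal A'\end{pmatrix}^{\!\top}. \tag{7}$$
They do not depend on $z_T$ or $z_T'$. Differentiating $z=W(J)r(\xi,z)$ shows that, along the solution, $\partial z/\partial\xi=\mathcal A(J)$.

Evaluating the Jacobians at $(\bar V,\bar V')$, we set
$$\mathcal T_\rho(B)=\mathbb E_J[DBD'^\top],\qquad b_\rho=\mathbb E_J[FF'^\top],$$
$$c_\rho=\sum_{k=0}^{T-1}(S\mathcal T_\rho)^kS(b_\rho),\qquad\tilde c_\rho=\operatorname{diag}(\mathrm{Id},c_\rho).$$
By Lemma 2.6, $c_\rho$ is a light function of $J$. Its norm is bounded uniformly in $\rho$.

**Lemma 3.5.** (a) $\int_0^1c_\rho\,d\rho=K$.

(b) $\mathbb E_J\|\hat{\mathbb E}P_{\bar V,\bar V'}-\tilde c_\rho\|_2=o(\sqrt N)$, uniformly in $J$.

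*Proof.* We fix $J$ throughout.

(a) Let $K_\rho=\mathbb E_J[ZZ'^\top]=S(\mathbb E_J[r(\bar V)r(\bar V')^\top])$. The cross-covariance of $\bar V$ and $\bar V'$ is $\operatorname{diag}(\rho\,\mathrm{Id},K_\rho)$, and their marginals do not depend on $\rho$. The blocks of $K_\rho$ up to time $t$ are determined by $\rho$ and by the blocks before time $t$. We use induction on $t$ and the formula for the derivative of a Gaussian expectation with respect to the covariance. They show that $K_\rho$ is $C^1$, with
$$\dot K_\rho=S\big(b_\rho+\mathcal T_\rho(\dot K_\rho)\big).$$
Since $D$ is strictly lower triangular, $(S\mathcal T_\rho)^T=0$, and so $\dot K_\rho=c_\rho$. The same induction gives $K_1=K$, and also $K_0=0$ because $r$ is centered.

(b) Write $(\bar V,\bar V')$ as a bounded linear image of a standard Gaussian vector $g$. Then $D,D',F,F'$ are regular fields. By (5), $D$ and $D'$ are centered, and we also have $\hat{\mathbb E}W=0$. Write $w\equiv w'$ if $\mathbb E_J\|\hat{\mathbb E}(w-w')\|_2=o(\sqrt N)$.

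The words $(WD)^kW$ are reduced, so Proposition 3.4 gives $\mathcal A\equiv0$ and $\mathcal A'\equiv0$.

For a regular field $B$ with mean $b$, let
$$w_{k,l}(B)=(WD)^k\,WBW^\top\,(D'^\top W^\top)^l.$$
Both $w_{k,l}(B-b)$ and $(WD)^k(WbW^\top-S(b))(D'^\top W^\top)^l$ are reduced. Hence
$$w_{k,l}(B)\equiv(WD)^kS(b)(D'^\top W^\top)^l .$$
There are three cases for the right side.

- If $k=l=0$, it is $S(b)$.
- If exactly one of $k,l$ is zero, it is a reduced word multiplied by a bounded factor that does not contain $\hat J$. It is then $\equiv0$.
- If $k,l\ge1$, it equals $w_{k-1,l-1}(DS(b)D'^\top)$.

It follows that $w_{k,l}(B)\equiv\delta_{kl}(S\mathcal T_\rho)^kS(b)$. Taking $B=FF'^\top$ and summing over $k,l$ gives $\mathcal A\mathcal A'^\top\equiv c_\rho$. ∎

### 3.4 Comparison with the Gaussian model

Consider two random vectors $V,\bar V$ that are, given $J$, $O(1)$-Lipschitz images of standard Gaussian vectors, with conditional second moments $O(N)$. In particular their conditional covariances have norm $O(1)$. Write $V\approx\bar V$ if
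$$\mathbb E\max_{\varphi\in\mathcal F_N}|\mathbb E_J\varphi(V)-\mathbb E_J\varphi(\bar V)|=o(\sqrt N)$$
for every sequence $\mathcal F_N$ of deterministic families of 1-Lipschitz functions with $\log|\mathcal F_N|=O(N)$.

**Lemma 3.6.** Suppose that $V\approx\bar V$.

(a) $\mathbb E|\mathbb E_JV-\mathbb E_J\bar V|=o(\sqrt N)$.

(b) $u(V)\approx u(\bar V)$ for every circuit $u$.

(c) Let $A$ be a tuple of light functions of $J$. Let $\psi(A,v)$ be a deterministic real function that is $O(1)$-Lipschitz for $\|\cdot\|_2$ and $|\cdot|$. Then $\mathbb E|\mathbb E_J\psi(A,V)-\mathbb E_J\psi(A,\bar V)|=o(\sqrt N)$.

*Proof.* For (a), use the linear forms given by a $1/2$-net of the unit sphere. For (c), replace $A$ by a point of a $\delta\sqrt N$-net and let $\delta\to0$.

Deterministic Lipschitz maps such as $(v_1,v_2)\mapsto(v_1,f(v_2))$ preserve $\approx$. For (b) it therefore suffices to treat $u(v)=Av+b$. Let $\mu=\mathbb E_J\bar V$. Choose $A'$ and $b'$, in deterministic nets of size $e^{O(N)}$, such that
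$$\|A-A'\|_2\le\delta\sqrt N,\qquad|b+(A-A')\mu-b'|\le\delta\sqrt N.$$
Then $|u(v)-A'v-b'|\le|(A-A')(v-\mu)|+\delta\sqrt N$. At $v=V$ and at $v=\bar V$, the expectation of this bound is $O(\delta\sqrt N)+o(\sqrt N)$, by (a) and the covariance bound. The functions $\varphi(A'v+b')$ are $O(1)$-Lipschitz and there are $e^{O(N)}$ of them. Apply the hypothesis and let $\delta\to0$. ∎

**Proposition 3.7.** For every scheme, $(\xi,z)\approx(\xi,Z)$.

*Proof.* We use induction on the length, over all schemes at once. There is nothing to prove for length zero. Consider a scheme of length $T$. Let $V=V(\xi)=(\xi,z)$ and $V'=V(\xi^\rho)$.

*Step 1: the mean.* The circuit $r$ does not depend on $z_T$. The induction hypothesis, Lemma 3.6(a) and (b), and (5) give $\mathbb E|\mathbb E_Jr(V)|=o(\sqrt N)$. Hence $\mu=\mathbb E_JV=(0,W(J)\mathbb E_Jr(V))$ satisfies $\mathbb E|\mu|=o(\sqrt N)$.

*Step 2: the resampled kernel.* Fix $\rho$. By the form of the Jacobian of a circuit, the function $\|\hat{\mathbb E}P_{v,v'}-\tilde c_\rho\|_2$ can be written as $\psi(A,u(v,v'))$. Here $A$ collects $c_\rho$ and the light matrices that define $W$ and $r$. The circuit $u$ collects the arguments of $f'$, and does not involve $z_T$ or $z'_T$. The function $\psi$ is $O(1)$-Lipschitz, because $f'$ is bounded and Lipschitz.

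Apply the induction hypothesis to the first $T-1$ steps of the doubled scheme. Lemma 3.6(b) and (c), followed by Lemma 3.5(b), give
$$\mathbb E\,\|\hat{\mathbb E}P_{V,V'}-\tilde c_\rho\|_2=o(\sqrt N). \tag{8}$$

*Step 3: interpolation.* Given $J$, let $V^*$ be centered Gaussian with covariance $\operatorname{diag}(\mathrm{Id},K)$, independent of $(\xi,\tilde\xi)$. It has the conditional law of $(\xi,Z)$. Let $\varphi\in\mathcal F_N\cup(-\mathcal F_N)$ maximize $\mathbb E_J\varphi(V)-\mathbb E_J\varphi(V^*)$. Its index $\iota$ is a function of $J$.

For $\varepsilon>0$, let $\varphi_\varepsilon$ be the convolution of $\varphi$ with $\mathcal N(0,\varepsilon^2\mathrm{Id})$. Its Hessian at $v$ is the Gaussian average of $\varepsilon^{-1}\nabla\varphi(v+\varepsilon g)g^\top$. Bessel's inequality thus gives $\|\nabla^2\varphi_\varepsilon\|_2\le1/\varepsilon$. With $\eta$ a further independent standard Gaussian vector, put
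$$Y_s=\sqrt s\,(V-\mu)+\sqrt{1-s}\,V^*+\varepsilon\eta,\qquad G_s=\nabla^2\varphi_\varepsilon(Y_s).$$

Differentiate $\mathbb E_J\varphi_\varepsilon(Y_s)$ in $s$. Use (6) for the term in $V-\mu$, and Gaussian integration by parts for the term in $V^*$. By (7) and Lemma 3.5(a),
$$\frac d{ds}\mathbb E_J\varphi_\varepsilon(Y_s)=\frac12\int_0^1\mathbb E_J\langle G_s,P_{V,V'}(J)-\tilde c_\rho\rangle\,d\rho .$$
Consequently
$$\mathbb E[\varphi(V)-\varphi(V^*)]\le\mathbb E|\mu|+C\varepsilon\sqrt N+\frac12\int_0^1\!\!\int_0^1e_N(s,\rho)\,d\rho\,ds,$$
where
$$e_N(s,\rho)=\mathbb E\big|\langle G_s,P_{V,V'}(J)-\hat{\mathbb E}P_{V,V'}\rangle\big|+\varepsilon^{-1}\,\mathbb E\|\hat{\mathbb E}P_{V,V'}-\tilde c_\rho\|_2 .$$

Fix $s,\rho,\varepsilon$. The coefficients of $P_{V,V'}$ are light, and $G_s$ is a function of $(\iota,Y_s)$. The first term of $e_N$ is therefore $o(\sqrt N)$ by Lemma 3.3. The second is $o(\sqrt N)$ by (8). Both are $O(\sqrt N/\varepsilon)$ uniformly in $s$ and $\rho$. Divide by $\sqrt N$, let $N\to\infty$ by dominated convergence, and then let $\varepsilon\to0$. ∎

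## 4 The mean-field theorem

We return to the original law of $J$ and state the main result.

**Theorem 4.1.** Let $T,\gamma,f,\zeta$ be as in Section 1.2, and let the weights be strongly self-averaging. Let $U$ solve (1), and let $\bar U$ solve (3) and (4). For every sequence $\mathcal F_N$ of deterministic families of 1-Lipschitz functions on $\mathbb R^{(T+1)N}$ with $\log|\mathcal F_N|=O(N)$,
$$\frac1{\sqrt N}\;\mathbb E\max_{\varphi\in\mathcal F_N}\big|\mathbb E_J\varphi(U)-\mathbb E_J\varphi(\bar U)\big|\longrightarrow0 .$$

*Proof.* The contribution of $\Omega_N$ tends to zero by Propositions 2.8 and 3.7 and Lemma 3.6(b). By (1) and Lemma 2.3, the maximum is always at most $C(1+\|J\|)^T\sqrt N$. The contribution of $\Omega_N^c$ therefore tends to zero by (A1). ∎

Let $\psi$ be a fixed Lipschitz function of $2\ell+1$ trajectories. Set $\psi_i(u)=\psi(u^{i-\ell},\dots,u^{i+\ell})$, where $u^j$ is the trajectory of neuron $j$ and labels are taken modulo $N$. Then $\Psi(u)=N^{-1}\sum_i\psi_i(u)$ is the integral of $\psi$ against the process-level empirical measure of [8].

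**Corollary 4.2.** Under the hypotheses of Theorem 4.1, the following hold.

(i) *Averaged laws.* The 1-Wasserstein distance between the laws of $U$ and $\bar U$ is $o(\sqrt N)$.

(ii) *Individual neurons.* $N^{-1}\sum_i|\mathbb E_J\psi_i(U)-\mathbb E_J\psi_i(\bar U)|\to0$ in $L^1$.

(iii) *Quenched deviations.* There is $c>0$ such that, for every $\varepsilon>0$, with probability tending to one over $J$,
$$\mathbb P\big(|\Psi(U)-\mathbb E_J\Psi(\bar U)|>\varepsilon\ \big|\ J\big)\le2e^{-cN\varepsilon^2}.$$

*Proof.* For (i), let $\mathcal F_N$ consist of one optimal Kantorovich potential. For (ii), use the $2^N$ functions $N^{-1/2}\sum_i\pm\psi_i$, which are $O(1)$-Lipschitz. For (iii), note that $\sqrt N\,\Psi(U)$ is $O(1)$-Lipschitz in $\xi$ when $\|J\|\le M$, and combine Gaussian concentration with (ii). ∎

**Remark 4.3.** (a) *Exponential concentration does not suffice.* Let $J$ be diagonal with independent uniform signs. By the bounded differences inequality, the probabilities in (A2) are at most $2e^{-c\varepsilon^2N}$. Take $\gamma=0$, $f=\tanh$, $\zeta_0$ standard Gaussian and $\zeta_1=0$. The coordinates of $U_1$ lie in $[-1,1]$, whereas those of $\bar U_1$ have a fixed nondegenerate Gaussian law.

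(b) *The vectors $Jm_t$ cannot be given a universal law.* For any random vector $a$ with $|a|=O(\sqrt N)$, the rank-one modification $J+(a-J\mathbf 1)\mathbf 1^\top/N$ is again strongly self-averaging. Its vector of row sums is $a$. When $m_1$ is a nonzero multiple of $\mathbf 1$, the first mean input is thus arbitrary.

(c) *For the stationary Gaussian weights of [8] and shift-invariant inputs, the averaged description closes.* Let $a=J\mathbf 1$ and $J_0=J-a\mathbf 1^\top/N$. Since $\operatorname{Cov}(a_i,J_{kl})$ does not depend on $l$, the Gaussian vector $a$ is independent of $J_0$. Proposition 2.4(b) applies to the network $U'$ with weights $J_0$ and inputs $\zeta_t+\kappa_ta$, where $\kappa_t$ is defined recursively by $m_t=\kappa_t\mathbf 1$. By Corollary 4.2, the average of the coordinates of $f(U'_{t-1})$ is $\kappa_t+o(1)$ in probability. Hence $U'$ solves (1) up to errors $o(\sqrt N)$, and $|U-U'|=o(\sqrt N)$ in probability.

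We finish with an ensemble in which cumulants of all orders contribute. Let $\eta^1,\dots,\eta^p\in\mathbb R^N$ be i.i.d. centered patterns with covariance $\Sigma$, where $p/N\to\alpha\in(0,\infty)$. Assume that the array $(\eta^1,\dots,\eta^p)$ satisfies the convex concentration inequality of Proposition 1.2 with a constant in place of $v_N$. By [24], this holds when each pattern is a stationary $\pm1$ Markov chain with a fixed flip probability in $(0,1)$. For a block matrix $B$, let $\tau(B)$ be the $T\times T$ matrix with entries $N^{-1}\operatorname{Tr}(\Sigma B_{ts})$.

**Theorem 4.4.** For the Hebbian weights $J=N^{-1}\sum_\nu\eta^\nu(\eta^\nu)^\top$, Theorem 4.1 and Corollary 4.2 hold with the formulas for $\Gamma$ and $K$ in (4) replaced by
$$\beta=(\mathrm{Id}_T-\tau(R))^{-1},\qquad\Gamma=\alpha\,\beta\otimes\Sigma,\qquad K=\alpha\,\big(\beta\,\tau(\operatorname{Cov}_JX)\,\beta^\top\big)\otimes\Sigma . \tag{9}$$

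For $\Sigma=\mathrm{Id}$ these are kernels of the type predicted in [11]. For general $\Sigma$, both the Gaussian field and the memory term couple distinct neurons.

*Proof.* Concentration of linear forms and a net argument show that $\|\Sigma\|=O(1)$, and that the pattern matrix has expected norm $O(\sqrt N)$. Divide this matrix by $\sqrt N$, pad it with zeros and cut it into square blocks. Proposition 1.2 then shows that $J$ is strongly self-averaging.

*Removing one pattern.* Freeze the parameters given by (4), and evaluate all polynomials at $\hat J$. Put $H=\mathrm{Id}+WR$ and $\tilde H=\mathrm{Id}+RW$. Then $W=(\hat{\mathbf J}-\Gamma)\tilde H=H(\hat{\mathbf J}-\Gamma)$, and $\hat{\mathbb E}H=\hat{\mathbb E}\tilde H=\mathrm{Id}$. Gaussian integration by parts shows that $X-RZ$ is uncorrelated with $Z$. Therefore
$$\hat{\mathbb E}[\tilde HQ\tilde H^\top]=Q+RKR^\top=\operatorname{Cov}_JX.$$
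Let $u=\mathrm{Id}_T\otimes\hat\eta^1/\sqrt N$, where $\hat\eta^1$ is the first pattern of $\hat J$. Let the subscript $0$ denote removal of that pattern. The resolvent identity gives
$$u^\top\tilde H=\beta_Nu^\top\tilde H_0,\qquad W=W_0+H_0u\beta_Nu^\top\tilde H_0,\qquad\beta_N=(\mathrm{Id}_T-u^\top RH_0u)^{-1}.$$
By triangularity, the inverse is a finite geometric sum.

For any polynomial $P$ we have $u^\top P(\hat J_0)u-\tau(\hat{\mathbb E}P)\to0$ in every $L^k$, uniformly in the coefficients. Indeed, quadratic forms in $\hat\eta^1$ concentrate, since $|B^{1/2}\hat\eta^1|$ is convex and Lipschitz for $B\ge0$. Restoring the pattern is a rank-one change, and the normalized traces concentrate by (A2). Uniform integrability follows from (A1). In particular $\beta_N-\beta\to0$.

*The kernels.* Note that $\operatorname{Tr}((b\otimes\Sigma)B)=N\operatorname{Tr}(b\,\tau(B))$ for every $T\times T$ matrix $b$. Uniformly over $\|A\|\le1$,
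$$0=\hat{\mathbb E}\operatorname{Tr}(WA)=p\,\hat{\mathbb E}\operatorname{Tr}(u^\top\tilde HAu)-\operatorname{Tr}(\Gamma A)=\operatorname{Tr}\big((\alpha\beta\otimes\Sigma-\Gamma)A\big)+o(N).$$
Similarly, with $B=\hat{\mathbb E}[\tilde HQW^\top]A$,
$$\begin{aligned}\operatorname{Tr}(KA)&=p\,\hat{\mathbb E}\operatorname{Tr}(u^\top\tilde HQW^\top Au)-\operatorname{Tr}(\Gamma B)\\&=\alpha N\operatorname{Tr}\big(\beta\tau(B)+\beta\,\tau(\operatorname{Cov}_JX)\beta^\top\tau(A)\big)-\operatorname{Tr}(\Gamma B)+o(N).\end{aligned}$$
By the first identity, the two terms in $B$ cancel up to $o(N)$. Thus the parameters given by (4) satisfy (9) up to errors $o(N)$ in trace norm. These errors are bounded in operator norm, so they are $o(\sqrt N)$ in $\|\cdot\|_2$.

*Stability.* Let $\bar U'$ be defined with (9) exactly. Lemma 2.3 holds for it, with the same proof. Work on $\{\|J\|\le M\}$, and suppose that the two sets of parameters $m,\Gamma,K$ differ by $o(\sqrt N)$ at times less than $t$.

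Couple the Gaussian fields at those times as $K^{1/2}g$ and $K'^{1/2}g$. By the Powers–Størmer inequality, $\|K^{1/2}-K'^{1/2}\|_2^2$ is at most the trace norm of $K-K'$, which is $o(N)$. Since $X-m$ is centered with bounded covariance, (3) gives $\mathbb E_J|\bar U_s-\bar U_s'|^2=o(N)$ for $s<t$.

As $f$ and $f'$ are Lipschitz, the two versions of $m$, $R$ and $\operatorname{Cov}_JX$ then differ by $o(\sqrt N)$ up to time $t$. By the estimate on the kernels, so do those of $\Gamma$ and $K$. Induction yields a coupling with $\mathbb E_J|\bar U-\bar U'|^2=o(N)$. The event $\{\|J\|>M\}$ is handled as in Theorem 4.1. ∎
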